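# Deception Without Privileged Information in Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known mechanisms for deceiving model-free Nash equilibrium seeking give the deceiver its victims' exploration signals, or a leak correlated with them. We construct a deceiver that knows only the common amplitude and time scale of the exploration and measures only its own cost, with a latency. It replays filtered fluctuations of that cost through its own scalar action.

Suppose that the game is smooth and static, the deceiver's cost is strongly convex in the action profile, and no victim's cost is locally constant in the deceiver's action. Let the victims explore with sinusoids of distinct frequencies, or with secret, bounded, independent, jointly ergodic stationary signals. If every signal is even slightly predictable in mean across the latency, the deceiver steers any number of victims to its own global optimum. The convergence is semi-global and practical, for small and fast exploration. For random signals it holds in probability on finite horizons.

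Conversely, in the same regime, a victim with an unpredictable signal cannot be held at a point off its true reaction curve, even by a deceiver with the same latency that knows the game and all past signals. A signal is necessarily predictable when its root-mean-square frequency times the latency is below $\pi$, and this constant is sharp.

## I. INTRODUCTION

A player who learns by experiment disturbs the costs of its competitors, and so tells them something about its experiments. We ask whether this disclosure is enough for a competitor to control what the player learns.

We consider the Nash equilibrium seeking (NES) dynamics of [2], [3]:

$$
x_i(t)=u_i(t)+a\mu_i(\omega t),\qquad \dot u_i(t)=-\frac{2k_i}{a}J_i(x(t))\,\mu_i(\omega t). \tag{1}
$$

Here $J_i$ is the cost of player $i$, $\mu_i$ is its exploration signal, and $a,k_i,\omega>0$. Tang, Javed, Chen, Krstić and Poveda [1] discovered that a player $0$ who knows $\mu_i$ can add it to its own action. Player $i$ then follows $\nabla_iJ_i+\delta\nabla_0J_i$ in place of $\nabla_iJ_i$. They proved that integral control of $\delta$ locally stabilizes a desired cost, provided that cost satisfies an attainability condition. They also compared $\mu_i$ to a cryptographic key, and found non-generic games that are immune to the attack.

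Later work treats oligopolies [5], games on manifolds [6], and random exploration that the deceiver measures in real time [4]. How the deceiver could obtain those measurements is posed as a question in [4]. The closest result to ours is [7]. It shows, in discrete time and under a small-gain condition, that a leaked signal correlated with the current exploration suffices. It also observes that destroying this correlation, for instance by random sign changes, removes the bias, and it leaves a fuller study of defenses open.

All these deceivers are given information that an ordinary player lacks. Related steering results in incentive design [8] and human–machine learning [9] let the leader react directly to the follower's action.

Our deceiver sees only its own cost, in which the signals of all victims arrive as one scalar mixture with unknown weights. The contributions are as follows.

*(1) Global, optimal deception from cost measurements.* Assume that $J_0$ is strongly convex and that no victim's cost is locally constant in $x_0$. Assume also that the signals are distinct sinusoids, or are bounded, independent, stationary, jointly ergodic and predictable across the latency. Then one model-free policy regulates the deceiver's cost, semi-globally and practically, to any value in the range of $J_0$, including its minimum (Theorem 1). The externalities may have any signs, and no attainability condition is needed. If only some victims are predictable, the deceiver optimizes over their actions while the others follow their true gradients, as long as those others remain in a prescribed bounded set.

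*(2) The geometry behind this result.* The deceiver cannot always address the victims separately, and its average dynamics need not be controllable. We show that this never traps it. For bounded random signals, every invariant manifold has a point at which a Newton direction of $J_0$ is tangent to it (Lemma 4). The proof depends on nonlinear replay. Linear replay can fail to improve on the Nash cost at all (Example 2).

*(3) An exact criterion and a sharp threshold.* An unpredictable victim cannot be held off its reaction curve by any deceiver with the given latency (Theorem 2). Consider the games and random signals of item (1), without assuming predictability, and suppose that the deceiver's optimum lies on no victim's reaction curve. Then a fully informed deceiver can impose that optimum exactly when our uninformed one can (Corollary 1). Unpredictability requires the product of latency and root-mean-square frequency to be at least $\pi$, and a sinusoid with random signs attains this value (Theorem 3).

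As in [1], [4], the convergence results hold for small $a$ and large $\omega$. For random signals they hold in probability on finite horizons. Latency is measured on the time scale of the exploration.

Section II gives the preliminaries. Section III describes the deceiver and proves the main result from a descent lemma, which is established in Section IV. Section V studies immunity, and Section VI concludes.

## II. PRELIMINARIES

*1) Notation.* We write $[N]=\{1,\dots,N\}$. The coordinates of $\mathbb R^{N+1}$ are indexed from $0$, with unit vectors $e_j$ and partial derivatives $\nabla_j$. The Euclidean norm is $|\cdot|$, and $T_v\Sigma$ is the tangent space of a manifold $\Sigma$ at $v$.

*2) Game Theory.* Player $j\in\{0\}\cup[N]$ chooses $x_j\in\mathbb R$ and has a cost $J_j\in\mathcal C^\infty(\mathbb R^{N+1},\mathbb R)$. Its reaction curve is the set $\{\nabla_jJ_j=0\}$. Player $0$ is the deceiver. The players in $[N]$ are its victims and implement (1). We set

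$$p(u)=\big(\nabla_1J_0(u),\dots,\nabla_NJ_0(u)\big)^\top .$$

## III. DECEPTION IN GAMES WITHOUT PRIVILEGED INFORMATION

**Assumption 1.** The signal $\mu=(\mu_1,\dots,\mu_N)$ is of one of two types.

- **(R)** The $\mu_i$ are independent, stationary, zero-mean, nonzero processes on $\mathbb R$. Their paths are right-continuous and bounded by a constant $\bar\mu$, and $\mu$ is ergodic.
- **(S)** $\mu_i(s)=\sin(\bar\omega_is+\phi_i)$, with distinct frequencies $\bar\omega_i>0$.

In case (S), $\mathbb E$ denotes the average over time shifts. In both cases $\sigma_i^2=\mathbb E\mu_i(0)^2>0$.

**Assumption 2.**

- **(a)** No $J_i$, $i\in[N]$, is constant on a nontrivial segment parallel to $e_0$.
- **(b)** $J_0$ is strongly convex. In case (S) it suffices that $J_0$ is radially unbounded and has exactly one critical point.

Item (a) holds, for example, if for each $i$ either $\nabla_0J_i$ or $\nabla_0^2J_i$ has no zeros. We do not assume that a Nash equilibrium exists or is stable.

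### A. Predictable Exploration

Fix $h>0$. The deceiver has *latency* $h$: at time $t$ it can use only measurements taken up to time $t-h/\omega$.

**Definition 1.** In case (R), player $i$ is *unpredictable* if

$$\mathbb E\big[\mu_i(0)\,\big|\,\mu_i(s),\ s\le -h\big]=0\quad\text{almost surely}, \tag{2}$$

and *predictable* otherwise. In case (S) all players are predictable. The sets of predictable and unpredictable victims are $\mathcal P$ and $\mathcal U$.

A nonzero covariance at any lag of at least $h$ implies predictability. The signals used in [4] are bounded odd functions of Ornstein–Uhlenbeck processes. In stationarity, their Hermite expansions show that the covariance is positive at every lag, so they are predictable for every $h$.

The *slice* of $u$ is the set $\{v:v_i=u_i\ \forall i\in\mathcal U\}$. Given a desired cost $J^{\rm ref}\in[-\infty,\infty)$, let

$$J^\dagger(u)=\max\Big\{J^{\rm ref},\ \min_{v\text{ in the slice of }u}J_0(v)\Big\},\qquad W(u)=|J_0(u)-J^\dagger(u)| .$$

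Under Assumption 2 these functions are continuous, and $J_0$ has exactly one critical point on each slice, namely its minimizer there. If $\mathcal U=\emptyset$, then $J^\dagger$ is the constant $\max\{J^{\rm ref},\min J_0\}$.

### B. Nash Seeking with a Replay Deceiver

The deceiver records $y(s)=J_0(x(s/\omega))$, with $y(s)=0$ for $s<0$. A *filter* is a finite sum

$$Fy(s)=\sum_j\theta_j\,y(s-\ell_j),\qquad \theta_j,\ell_j\in\mathbb Q,\quad \ell_j\ge h,\quad \sum_j\theta_j=0 .$$

Filters form a countable vector space over $\mathbb Q$. We write $\|F\|=\sum_j|\theta_j|$.

At each time the deceiver runs one *move*. With a gain $\kappa>0$, the moves are the two *shifts*

$$x_0=u_0,\qquad \dot u_0=\pm\kappa, \tag{3}$$

and the *replays* $(F,\varphi)$, with $\varphi\in\{\pm\sin,\pm\cos\}$:

$$x_0(t)=u_0(t)+\frac{a\kappa}{1+\|F\|}\;g\big((\omega+\sqrt\omega)t\big)\;\varphi\Big(\frac{Fy(\omega t)}{a}\Big),\qquad \dot u_0=0 . \tag{4}$$

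The gate $g$ is specified below. Each move has an opposite, obtained by changing the sign.

A *word* $w$ is a finite sequence of moves with positive durations, whose sum is denoted $|w|$. To *execute* it is to run each move for its duration divided by $\kappa$. The word $w^{-1}$ consists of the opposite moves in reverse order. For each $r>0$, fix an enumeration $w_1,w_2,\dots$ of the nonempty words with rational durations and $|w|\le r$. Let $w_0$ be the empty word.

**Definition 2.** The *replay deceiver* with parameters $(r,L,\kappa)$ repeats the following round.

1. Record the current cost as $Y_0$.
2. For $l=1,\dots,L$: execute $w_l$, record the current cost as $Y_l$, and execute $w_l^{-1}$.
3. Execute the first $w_l$, $0\le l\le L$, that minimizes $|Y_l-J^{\rm ref}|$. If $J^{\rm ref}=-\infty$, minimize $Y_l$ instead.

This is a pattern search [10] whose trial steps are carried out by the victims. For $\omega\ge\kappa h/|w_L|$ it respects the latency. It uses no knowledge of the costs, of $N$, of the gains $k_i$, or of the signals and their laws.

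Let $\bar\ell\ge h$ bound the lags occurring in $w_1,\dots,w_L$, and set $\Pi=2\bar\ell+h$. The gate $g$ is a continuous $\Pi$-periodic function with mean one that vanishes outside $[0,h/2]+\Pi\mathbb Z$. For $\omega\ge1$, going back by any of these lags lowers the argument of $g$ by an amount in $[h,2\bar\ell]$. Consequently,

$$\text{whenever the gate is nonzero, every sample in (4) was taken while it was zero.} \tag{5}$$

Thus, like a repeater jammer, the deceiver alternates between listening and transmitting. The term $\sqrt\omega$ prevents resonance between the gate and the unknown signals.

To describe the average dynamics, define

$$q_{F,\varphi}(p)=\mathbb E\big[\mu(0)\,\varphi\big(p^\top F\mu(0)\big)\big]\in\mathbb R^N .$$

Associate with each move $m$ a smooth vector field $V_m$. For the shifts, $V_m=\pm e_0$. For a replay, $V_{m,0}=0$ and

$$V_{m,i}(u)=-\frac{2k_i}{1+\|F\|}\,\nabla_0J_i(u)\;q_{F,\varphi}(p(u))_i,\qquad i\in[N]. \tag{6}$$

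Also let $f_0=0$ and $f_i=-2k_i\sigma_i^2\nabla_iJ_i$. We write $\Phi_w$ for the composition of the flows of the fields $V_m$ prescribed by $w$.

Two properties of (6) will be used repeatedly. First, on each compact set, $V_m$ and its Jacobian are bounded uniformly in $m$. Second, $V_{m,i}=0$ for $i\in\mathcal U$, by (2) and independence. Hence every $\Phi_w$ preserves slices.

**Proposition 1.** Let Assumption 1 hold. Fix $r,L,\kappa$, a closed ball $B$, and $\rho>0$, and let $m(t)$ be the move running at time $t$. There is $a^*>0$ such that, for all $a\in(0,a^*)$ and $T'<\infty$, the following holds with probability tending to one as $\omega\to\infty$. Every solution satisfies

$$\Big|u(t')-u(t)-\int_t^{t'}\big(f+\kappa V_{m(s)}\big)(u(s))\,ds\Big|\le\rho \tag{7}$$

whenever $0\le t\le t'\le\min\{t+1,T'\}$ and $u([0,t'])\subset B$. In case (S) this holds with $T'=\infty$ for all sufficiently large $\omega$.

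The proof is in the Appendix. During a replay, victim $i$ therefore follows the deceptive gradient $\nabla_iJ_i+\delta_i\nabla_0J_i$ of [1], with

$$\delta_i=\frac{\kappa\,q_{F,\varphi}(p(u))_i}{\sigma_i^2\,(1+\|F\|)} .$$

The difficulty is that the deceiver does not know these gains and may be unable to set them independently.

### C. Two Illustrative Examples

**Example 1 (Duopoly).** Consider the duopoly of [1] with equal marginal costs. Let $z_0,z_1$ be the price markups, $S_d>0$ the demand and $\beta>0$ the preference parameter. Then

$$J_0=-\frac{z_0(z_1-z_0)}{\beta},\qquad J_1=-z_1\Big(S_d-\frac{z_1-z_0}{\beta}\Big).$$

Let the deceiver hold $z_0>0$ fixed and run a single replay. Then $p=-z_0/\beta$ and $\delta_1$ are constant. If the victim is predictable, some replay has $q_{F,\varphi}(p)\neq0$ (see Section IV), so the sign of $\varphi$ and the gain $\kappa$ can produce any $\delta_1\ne0$. The average system is

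$$\dot z_1=-\frac{2k_1\sigma_1^2}{\beta}\big((2-\delta_1)z_1-z_0-\beta S_d\big).$$

It is globally exponentially stable for $\delta_1<2$, and the deceiver's equilibrium profit tends to infinity as $\delta_1\uparrow2$. This game lies outside Assumption 2, but it shows the mechanism in its simplest form.

**Example 2 (Linear replay is not enough).** Let

$$J_0=\tfrac12|x|^2,\qquad J_1=\tfrac12(x_1-1)^2+x_0,\qquad J_2=\tfrac12(x_2-1)^2-x_0 .$$

Let the two signals be of type (R), predictable and identically distributed, with $2k_i\sigma_i^2=1$. The Nash equilibrium is $(0,1,1)$, where $J_0=1$. If $\varphi$ were linear, every schedule of filters and gains would give an average system

$$\dot u_1=1-u_1-\lambda(t)u_1,\qquad \dot u_2=1-u_2+\lambda(t)u_2 . \tag{8}$$

The positive quadrant is invariant, and there $P=u_1u_2$ satisfies $\dot P\ge2\sqrt P-2P$. From the equilibrium we would thus have $J_0\ge P\ge1$ for all time.

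Even with nonlinear $\varphi$, symmetry gives $\delta_1=\delta_2$ at the equilibrium, so no single move lowers $J_0$ to first order. Theorem 1 nevertheless brings $J_0$ arbitrarily close to $0$.

### D. Main Result: Global and Optimal Deception

The key step is the following lemma, proved in Section IV.

**Lemma 1 (Descent).** Let Assumptions 1 and 2 hold. If $W(u)>0$ and $r>0$, there is a word $w$ with rational durations and $|w|\le r$ such that $W(\Phi_w(u))<W(u)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let player $0$ be the replay deceiver. Fix $J^{\rm ref}\in[-\infty,\infty)$ and $\Delta,\varepsilon,T>0$, and set

$$\tau=\inf\{t:\ |u_i(t)|>\Delta\text{ for some }i\in\mathcal U\}.$$

Choose, in this order, $r$ sufficiently small, $L$ sufficiently large, $\kappa$ sufficiently large and $a$ sufficiently small. Then, for each $T'\in(T,\infty)$, the following holds with probability tending to one as $\omega\to\infty$. Every solution with $|u(0)|\le\Delta$ exists on $[0,\min\{T',\tau\}]$, and on this interval:

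**(a)** for all $t\ge T$,
$$|J_0(x(t))-J^\dagger(x(t))|\le\varepsilon;$$

**(b)** for all $i\in\mathcal U$ and $t\le t'\le t+1$,
$$\Big|u_i(t')-u_i(t)+2k_i\sigma_i^2\int_t^{t'}\nabla_iJ_i(u(s))\,ds\Big|\le\varepsilon .$$

In particular, if all victims are predictable, then $\tau=\infty$ and $J_0(x(t))$ is within $\varepsilon$ of $\max\{J^{\rm ref},\min J_0\}$ on $[T,T']$. In case (S) this holds on $[T,\infty)$ for all sufficiently large $\omega$.

**Proof:** Put $b=\varepsilon/4$, and take $c\ge2b$ such that $W\le c$ on $\{|u|\le\Delta\}$. The set

$$K=\{u:\ W(u)\le c,\ \ |u_i|\le\Delta\ \ \forall i\in\mathcal U\}$$

is compact. Let $B$ be a closed ball containing all points within distance $2$ of $K$. Let $M$ bound all the $V_m$ and their Jacobians on $B$.

*Choice of $r$ and $L$.* Take $r\le1/M$ so small that $W$ changes by at most $b$ between points of $B$ at distance at most $Mr$. By Lemma 1, the relatively open sets $\{u:W(\Phi_{w_l}(u))<W(u)\}$ cover the compact set $K\cap\{W\ge b\}$. Hence, for every sufficiently large $L$, there is $\gamma\in(0,b]$ such that

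$$\min_{l\le L}W(\Phi_{w_l}(u))\le W(u)-2\gamma\qquad\text{on }K\cap\{W\ge b\}. \tag{9}$$

*Choice of $\kappa$ and $a$.* Take $\eta\in(0,\frac12)$ such that $J_0$ and $W$ change by at most $\gamma/4$ between points of $B$ at distance at most $2\eta$. A round lasts at most $\Lambda/\kappa$, where $\Lambda=(2L+1)r$. Take $\rho\in(0,\varepsilon]$ small and $\kappa\ge\Lambda$ large, so that

$$\Big(\rho+\frac{\Lambda}{\kappa}\max_B|f|\Big)e^{M\Lambda}\le\eta,\qquad \Big\lceil \frac c\gamma\Big\rceil\frac{\Lambda}{\kappa}\le T. \tag{10}$$

Take $a$ so small that Proposition 1 applies and $|x-u|\le\eta$. We work on the event where (7) holds, up to time $\min\{T',\tau\}$.

*One round.* Suppose a round starts at time $t_0$ from $v=u(t_0)\in K$, and that $u([0,t_0])\subset B$. Let $\bar u$ solve $\dot{\bar u}=\kappa V_{m(t)}(\bar u)$ with $\bar u(t_0)=v$. This trajectory returns to $v$ after each pair $w_l,w_l^{-1}$, so it stays within $Mr\le1$ of $v$.

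By (7), (10) and Gronwall's inequality, $|u-\bar u|\le\eta$ during the round as long as $u\in B$. Therefore $u$ cannot reach the boundary of $B$, and $|x-\bar u|\le2\eta$ throughout. In particular,

$$|Y_l-J_0(\Phi_{w_l}(v))|\le\gamma/4,\qquad 0\le l\le L .$$

On the slice of $v$, the score $|J_0-J^{\rm ref}|$ differs from $W$ by a constant. So does the score $J_0$ when $J^{\rm ref}=-\infty$. The selected word thus minimizes $W(\Phi_{w_l}(v))$ to within $\gamma/2$. Using (9) if $W(v)\ge b$, and the empty word otherwise, we find that the final state $v^+$ satisfies

$$W(v^+)\le\min_{0\le l\le L}W(\Phi_{w_l}(v))+\gamma\le\max\{W(v)-\gamma,\ 2b\}. \tag{11}$$

Hence $v^+\in K$ if the round ends by time $\tau$.

*Iteration.* Each round lasts at least $2|w_1|/\kappa$, so induction covers the whole interval and keeps $u$ in $B$. By (10) and (11), every time $t\ge T$ belongs to a round that starts with $W\le2b$. During such a round,

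$$W(x(t))\le2b+b+\gamma/4\le\varepsilon,$$

which is (a). Item (b) is the $i$-th component of (7), since $V_{m,i}=0$ for $i\in\mathcal U$. ∎

**Example 3 (A three-player quadratic game).** In the game of [1, Example 6], the deceiver's Nash cost is $22.5$. The infimum of the costs reported there as attainable, by a deceiver that knows one victim's signal, is $1.04$.

In the notation of [1], $Q_1$ is positive definite and $(Q_2)_{11},(Q_3)_{11}\ne0$, so Assumption 2 holds. Knowing neither victim's frequency, the replay deceiver approaches the cost $-\frac12b_1^\top Q_1^{-1}b_1\approx-9.40$.

## IV. THE GEOMETRY OF REPLAY

Throughout this section Assumptions 1 and 2 hold. For $p\in\mathbb R^N$, let $\mathcal S(p)$ be the span of all the vectors $q_{F,\varphi}(p)$.

### A. Separating the Victims

In case (R), define

$$\psi_{i,F}(z)=\frac{\mathbb E\big[\mu_i(0)\,e^{zF\mu_i(0)}\big]}{\mathbb E\big[e^{zF\mu_i(0)}\big]},\qquad z\in\mathbb R .$$

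**Lemma 2.** In case (R), for each $i\in\mathcal P$ there is a filter $F$ such that $\psi_{i,F}$ has infinitely many nonzero Taylor coefficients at $0$.

**Proof:** The function $\psi_{i,F}$ is real analytic on $\mathbb R$, is bounded by $\bar\mu$, and vanishes at $0$. If it has finitely many nonzero coefficients, it is a bounded polynomial and hence zero. Suppose this happens for every $F$.

For any filters $F_1,\dots,F_n$ we then have

$$\mathbb E\Big[\mu_i(0)\exp\Big(\sum_jz_jF_j\mu_i(0)\Big)\Big]=0$$

for rational $z_j$, and by continuity for real $z_j$. Differentiating at $0$ shows that $\mu_i(0)$ is orthogonal to every polynomial in the bounded variables $F\mu_i(0)$. Thus $\mathbb E[\mu_i(0)\mid\mathcal A]=0$, where $\mathcal A$ is the completed $\sigma$-field generated by these variables.

The process $\mu_i$ is mean-square continuous, so $\mu_i(-\ell)-\mu_i(-\ell')$ is $\mathcal A$-measurable for all real $\ell,\ell'\ge h$. Average over $\ell'\in[h,h+n]$ and let $n\to\infty$. By the ergodic theorem, $\mu_i(-\ell)$ is $\mathcal A$-measurable. This gives (2), contradicting $i\in\mathcal P$. ∎

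The next lemma says that victims whose weights in the mixture change at different relative rates can be separated. It is in the spirit of the Darmois–Skitovich theorem [11], which underlies blind source separation.

**Lemma 3.** In case (R), let $\emptyset\ne I\subset\mathcal P$, and let $t\mapsto p(t)\in\mathbb R^N$ be smooth on an open interval. Suppose that, at every $t$, the entries $p_i$, $i\in I$, are nonzero and the rates $\lambda_i=\dot p_i/p_i$, $i\in I$, are pairwise distinct. Then $\dim\mathcal S(p(t))\ge|I|$ for some $t$.

**Proof:** Suppose not. Then the projection of $\mathcal S(p(t))$ onto the coordinates in $I$ is a proper subspace of $\mathbb R^I$ for every $t$. This subspace is spanned by smooth functions of $t$, so it has a smooth basis near a time where its dimension is largest. There we can choose a smooth nonzero vector $b(t)\in\mathbb R^I$ orthogonal to it. After shrinking the interval, each $b_i$ is either identically zero or nowhere zero. Let $I'\neq\emptyset$ be the set of indices of the second kind.

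Fix $i_0\in I'$, and let $F$ be the filter that Lemma 2 provides for $i_0$. The entire function

$$z\mapsto\sum_{i\in I'}b_i(t)\,\mathbb E\big[\mu_i(0)\,e^{z\,p(t)^\top F\mu(0)}\big]$$

vanishes at $z=\mathrm i\theta$ for every rational $\theta$, because $(\theta F,\cos)$ and $(\theta F,\sin)$ are replays. It therefore vanishes identically. For real $z$, divide by $\mathbb E\,e^{zp(t)^\top F\mu(0)}$ and use independence to get

$$\sum_{i\in I'}b_i(t)\,\psi_{i,F}\big(zp_i(t)\big)=0 .$$

If $c_{i,n}$ is the $n$-th Taylor coefficient of $\psi_{i,F}$, it follows that

$$\sum_{i\in I'}c_{i,n}\,b_i(t)\,p_i(t)^n=0\qquad\text{for all }t\text{ and }n. \tag{12}$$

Fix a time $t_0$, and put $d=|I'|$. At $t_0$, the $j$-th derivative of $b_ip_i^n$ equals $b_ip_i^n\,Q_{j,i}(n)$. Here $Q_{j,i}$ is a polynomial of degree at most $j$ whose coefficient of $n^j$ is $\lambda_i^j$. Hence

$$\det\big[Q_{j,i}(n)\big]_{0\le j<d,\ i\in I'}$$

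is a polynomial in $n$, and its coefficient of $n^{d(d-1)/2}$ is the Vandermonde determinant of the $\lambda_i$. That determinant is nonzero.

The functions $b_ip_i^n$, $i\in I'$, are therefore linearly independent for all large $n$. By (12), $c_{i_0,n}=0$ for all large $n$, contrary to the choice of $F$. ∎

**Remark 1.** Lemma 2 fails for Gaussian signals, whose functions $\psi_{i,F}$ are linear. With Gaussian signals in Example 2, integration by parts shows that every replay has an average system of the form (8). So boundedness cannot simply be dropped from Lemma 1.

### B. Invariant Manifolds and the Newton Direction

Let $H(u)$ be the block of the Hessian of $J_0$ indexed by $\mathcal P$. Define a vector field $\mathcal N$ whose components outside $\mathcal P$ are zero, and

$$\mathcal N_{\mathcal P}=H^{-1}p_{\mathcal P}\ \text{ in case (R)},\qquad \mathcal N_{\mathcal P}=p\ \text{ in case (S)}.$$

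In both cases, $\nabla J_0(u)^\top\mathcal N(u)>0$ whenever $p_{\mathcal P}(u)\ne0$.

**Lemma 4.** Let $\Sigma$ be a nonempty embedded submanifold of a slice, and suppose that every $V_m$ is tangent to $\Sigma$. Then $\mathcal N(v)\in T_v\Sigma$ for some $v\in\Sigma$.

**Proof:** Since $e_0$ is tangent to $\Sigma$, the manifold contains a segment parallel to $e_0$. By Assumption 2(a), each $\nabla_0J_i$ is nonzero on an open dense subset of this segment. So there is a point of $\Sigma$ near which none of them vanishes.

Intersect a small neighborhood of this point in $\Sigma$ with the hyperplane through it on which $u_0$ is constant. The intersection is transversal and gives a manifold $\Sigma'$, on which only the coordinates in $\mathcal P$ vary. The replay fields are tangent to $\Sigma'$, so (6) gives

$$T_v\Sigma'\supset\operatorname{diag}\big(k_i\nabla_0J_i(v)\big)\,\mathcal S(p(v)),\qquad v\in\Sigma', \tag{13}$$

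where the diagonal matrix is invertible.

*Case (S).* Let $b\perp\mathcal S(p)$. Use $\varphi=\sin$ and the filter $\theta\,(y(s-\ell)-y(s-\ell'))$, divide by $\theta$, and let $\theta\to0$. This yields

$$\sum_ib_ip_i\big(\cos\bar\omega_i\ell-\cos\bar\omega_i\ell'\big)=0$$

for all rational $\ell,\ell'\ge h$. The frequencies are distinct and positive, so $b_ip_i=0$ for every $i$. Thus $\mathcal S(p)$ contains $e_i$ whenever $p_i\neq0$, and (13) gives $\mathcal N(v)\in T_v\Sigma'$.

*Case (R).* By passing to nonempty open subsets finitely many times, we may assume that $\Sigma'$ is connected and has the following properties.

- Each $p_i$, $i\in\mathcal P$, is identically zero or nowhere zero on $\Sigma'$. Call $i$ *active* in the second case.
- For active $i,j$, the one-form $d\log|p_i/p_j|$ on $\Sigma'$ is identically zero or nowhere zero.

If no index is active, then $\mathcal N=0$ on $\Sigma'$ and we are done. Otherwise, call two active indices equivalent if their one-form vanishes, and let $I$ contain one index from each class.

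Within a class the ratios $p_i/p_j$ are constant. Hence $p_{\mathcal P}(\Sigma')$ lies in a *linear* subspace $\mathcal L$ of dimension $|I|$. Differentiating along $\Sigma'$, we obtain

$$H(v)\,T_v\Sigma'\subset\mathcal L,\qquad v\in\Sigma'. \tag{14}$$

Now choose a tangent vector to $\Sigma'$ outside the kernels of the finitely many forms $d\log|p_i/p_j|$ with distinct $i,j\in I$. Take a short curve in $\Sigma'$ with this initial velocity; if $|I|=1$, a constant curve will do. Its image under $p$ satisfies the hypotheses of Lemma 3. By (13), $\dim\Sigma'\ge|I|=\dim\mathcal L$.

Since $H(v)$ is invertible, (14) must be an equality. Finally, $p_{\mathcal P}(v)\in\mathcal L$, so $H(v)^{-1}p_{\mathcal P}(v)\in T_v\Sigma'$. ∎

### C. Descent by Short Words

We construct an invariant manifold by the maximal-rank argument of Sussmann [12] and Krener [13], and then transport its Newton direction back to the initial point.

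**Proof of Lemma 1:** Words preserve slices, and $J^\dagger$ is constant on each slice. It therefore suffices to find words with $|w|<r$ that change $J_0$ by an arbitrarily small nonzero amount of the required sign. By continuity, their durations can then be made rational.

If $u$ minimizes $J_0$ on its slice, then $W(u)>0$ means $J_0(u)<J^\dagger(u)$, and any short shift increases $J_0$. If $\nabla_0J_0(u)\ne0$, short shifts give both signs. In the remaining case, $p_{\mathcal P}(u)\neq0$.

Let $M$ bound all the $V_m$ and their Jacobians on the closed unit ball around $u$. Let $0<2\epsilon<\min\{r,1/M\}$. Denote the flow of $V_m$ by $\Phi_m^s$, and consider all maps

$$E(s)=\Phi_{m_n}^{s_n}\circ\dots\circ\Phi_{m_1}^{s_1}(u),\qquad \sum_j|s_j|<\epsilon,$$

for all $n$ and all sequences of moves. Negative times correspond to opposite moves. Choose $E$ and $s^*$ so that the rank of $DE(s^*)$ is as large as possible.

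The rank is constant near $s^*$. Hence $E$ maps a neighborhood of $s^*$ onto an embedded submanifold $\Sigma$ of the slice, with tangent spaces $\operatorname{im}DE(s)$. Every $V_m$ is tangent to $\Sigma$, since otherwise the map $(s,s')\mapsto\Phi_m^{s'}(E(s))$ would have larger rank at some point $(s,0)$.

By Lemma 4, there is a smooth curve $\xi$ in $\Sigma$ with $\xi(0)=v$ and $\dot\xi(0)=\mathcal N(v)$. Write $v=\Phi_w(u)$ with $|w|<\epsilon$, and set

$$\zeta(t)=\Phi_{w^{-1}}(\xi(t)).$$

Then $\zeta(0)=u$, and each $\zeta(t)$ is reached from $u$ by a word of total duration less than $2\epsilon$. Moreover, $|v-u|\le M\epsilon$, and $D\Phi_{w^{-1}}(v)$ is within $e^{M\epsilon}-1$ of the identity. Therefore

$$\frac{d}{dt}J_0(\zeta(t))\Big|_{t=0}=\nabla J_0(u)^\top\mathcal N(u)+\mathcal O(\epsilon),$$

which is positive for small $\epsilon$. Small positive and negative values of $t$ give the two signs. ∎

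## V. IMMUNITY TO DECEPTION

### A. Unpredictable Players Resist Informed Deceivers

An *informed deceiver* is any jointly measurable process $x_0$ with locally bounded paths such that $x_0(t)$ is a function of $\{\mu(s):s\le\omega t-h\}$ and of a random seed independent of $\mu$. This function may depend on the game, the laws of the signals, the initial condition and all parameters. Such a deceiver can reconstruct every action and cost up to time $t-h/\omega$. The replay deceiver is a special case.

The next theorem carries the zero-correlation observation of [7] over to continuous time and to all such strategies. It does not use Assumption 2.

**Theorem 2.** In case (R), let $i\in\mathcal U$, let $\nabla_iJ_i(\bar x)\ne0$, and let $0\le T<T'$. There is $\varepsilon>0$ such that, for every $a\in(0,\varepsilon]$,

$$\lim_{\omega\to\infty}\ \sup\ \mathbb P\big(|x(t)-\bar x|\le\varepsilon\ \ \forall t\in[T,T']\big)=0 .$$

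The supremum is over all informed deceivers and deterministic initial conditions. Ergodicity is needed here only for $\mu_i$.

**Proof:** Suppose $\lambda=\nabla_iJ_i(\bar x)>0$; the other sign is symmetric. Choose $\varepsilon$ so that $\nabla_iJ_i\ge\lambda/2$ on the closed ball $B$ of radius $(2+\bar\mu)\varepsilon$ around $\bar x$, and so that

$$2(1+\bar\mu)\varepsilon<k_i\lambda\sigma_i^2(T'-T). \tag{15}$$

Let $\mathcal H_s$ be generated by the seed, the entire paths of the $\mu_j$ with $j\ne i$, and the path of $\mu_i$ up to time $s$. By (2) and independence, $\mathbb E[\mu_i(s)\mid\mathcal H_{s-h}]=0$.

For $t\ge T_\omega:=T+h/\omega$, define an $\mathcal H_{\omega t-h}$-measurable vector $z(t)$ by

$$z_0=x_0(t),\qquad z_i=u_i(t-h/\omega),\qquad z_j=u_j(t-h/\omega)+a\mu_j(\omega t)\quad(j\ne0,i).$$

Put $X(t)=J_i(z(t))\mu_i(\omega t)$ if $z(t)$ is defined and lies in $B$, and $X(t)=0$ otherwise. Then $X$ is bounded, and $\mathbb E[X(t)X(t')]=0$ whenever $|t-t'|\ge h/\omega$. Hence, uniformly over deceivers and initial conditions,

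$$\mathbb E\Big(\int_{T_\omega}^{T'}X(t)\,dt\Big)^2=\mathcal O(1/\omega). \tag{16}$$

On the event in the statement, $|\dot u_j|=\mathcal O(1/a)$ on $[T,T']$ for $j\in[N]$. Thus

$$x(t)=z(t)+a\mu_i(\omega t)e_i+\mathcal O\big(1/(a\omega)\big),\qquad t\in[T_\omega,T'].$$

For large $\omega$, both $z(t)$ and $z(t)+a\mu_i(\omega t)e_i$ lie in $B$. The mean value theorem gives

$$\dot u_i\le-\frac{2k_i}{a}X(t)-k_i\lambda\,\mu_i(\omega t)^2+\mathcal O\big(1/(a^2\omega)\big).$$

Integrate this inequality. By (16) and the ergodic theorem, $u_i(T')-u_i(T_\omega)$ is at most $-k_i\lambda\sigma_i^2(T'-T)$ plus an error that tends to zero in probability, uniformly. On the same event, $|u_i(T')-u_i(T_\omega)|\le2(1+\bar\mu)\varepsilon$. By (15), the probability of the event tends to zero. ∎

Let $x^\circ$ be the minimizer of $J_0$, and fix $u(0)$ and $0<T<T'$. We say that a class of deceivers *takes over* the game if, for every $\varepsilon>0$, there are $a\in(0,\varepsilon]$ and deceivers in the class, one for each large $\omega$, such that

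$$\lim_{\omega\to\infty}\mathbb P\big(|x(t)-x^\circ|\le\varepsilon\ \ \forall t\in[T,T']\big)=1 .$$

**Corollary 1.** In case (R), let Assumption 2 hold, and suppose that $\nabla_iJ_i(x^\circ)\ne0$ for all $i\in[N]$. The following are equivalent:

1. Every victim is predictable.
2. Replay deceivers take over the game.
3. Informed deceivers take over the game.

**Proof:** Theorem 1 with $J^{\rm ref}=-\infty$, together with strong convexity, shows that item 1 implies item 2. Item 2 implies item 3 by inclusion. Theorem 2 with $\bar x=x^\circ$ shows that item 3 implies item 1. ∎

### B. A Sharp Latency–Frequency Threshold

Let $\Gamma_i$ be the spectral measure of $\mu_i$. Define the root-mean-square frequency $\Omega_i$ by

$$\Omega_i^2=\frac{1}{\sigma_i^2}\int\nu^2\,d\Gamma_i(\nu).$$

For mean-square differentiable signals, $\Omega_i^2=\mathbb E\dot\mu_i^2/\mathbb E\mu_i^2$. In physical time the frequency is $\omega\Omega_i$ and the latency is $h/\omega$, so their product is $\Omega_ih$.

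**Theorem 3.**

**(a)** In case (R), if $\Omega_ih<\pi$, then player $i$ is predictable.

**(b)** Let $U$ be uniform on $[0,h)$, and let $(\epsilon_n)_{n\in\mathbb Z}$ be fair signs, all independent. The signal

$$\mu_i(s)=\epsilon_{\lfloor(s+U)/h\rfloor}\,\big|\sin\big(\pi(s+U)/h\big)\big| \tag{17}$$

is bounded, continuous, stationary and ergodic. It satisfies (2), and $\Omega_ih=\pi$.

Item (a) reduces to Bohman's inequality for compactly supported positive definite functions [14]. We include a short proof.

**Proof:** (a) Suppose that (2) holds and $\Omega_i<\infty$. The covariance $C(s)=\mathbb E[\mu_i(s)\mu_i(0)]$ is twice continuously differentiable, and $C=C''=0$ for $|s|\ge h$. In particular, $\Gamma_i$ has a density bounded by a constant $A$.

Let $\mathsf K_n(\theta)=\sum_{|j|<n}(1-|j|/n)e^{\mathrm ij\theta}\ge0$ be the Fejér kernel. Since $C(jh)=C''(jh)=0$ for every integer $j\ne0$,

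$$
\begin{aligned}
\sigma_i^2\Big(\Omega_i^2-\frac{\pi^2}{h^2}\Big)&=\int\Big(\nu^2-\frac{\pi^2}{h^2}\Big)\mathsf K_n(\nu h-\pi)\,d\Gamma_i(\nu)\\
&\ge-A\int_{-\pi/h}^{\pi/h}\Big(\frac{\pi^2}{h^2}-\nu^2\Big)\mathsf K_n(\nu h-\pi)\,d\nu .
\end{aligned}
$$

On the last interval the kernel has constant mass and concentrates at the endpoints as $n\to\infty$. The weight vanishes there, so the last integral tends to zero. Hence $\Omega_ih\ge\pi$.

(b) The signal is a function of the suspension flow of a Bernoulli shift, so it is stationary and ergodic. Its sign changes only at its zeros, so it is continuous. Its path up to time $-h$ is determined by $U$ and the signs $\epsilon_n$ with $n\le-1$, whereas $\mu_i(0)=\epsilon_0\sin(\pi U/h)$. This proves (2). Finally, $\mathbb E\mu_i^2=\frac12$ and $\mathbb E\dot\mu_i^2=\pi^2/(2h^2)$. ∎

In the setting of Corollary 1, the constant $\pi$ is therefore an exact threshold. If $\Omega_ih<\pi$ for every victim, the replay deceiver takes over, however the secret signals are designed. At $\Omega_ih=\pi$, a single victim using (17) prevents a takeover by any informed deceiver. The signal (17) has the same variance as a sinusoid, so it leaves the victim's nominal average dynamics unchanged.

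## VI. CONCLUSION

For the NES dynamics (1), in the games and averaging regime considered here, keeping the exploration secret does not protect a player. A competitor that measures only its own cost can optimize over the actions of all predictable players. An unpredictable player cannot be held off its reaction curve even by a fully informed competitor with the same latency, and unpredictability requires $\Omega_ih\ge\pi$.

The proof uses compactness and gives no explicit bounds on $L$, $\kappa$, $a$ or $\omega$, which may be very conservative. The threshold concerns schemes that use the same signal to perturb and to demodulate. Quantitative bounds, other demodulators, games with plant dynamics, and competition between several replay deceivers remain open.

## REFERENCES

[1] M. Tang, U. Javed, X. Chen, M. Krstić, and J. I. Poveda, "Deception in Nash equilibrium seeking," arXiv:2407.05168, 2024.

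[2] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1192–1207, 2012.

[3] S.-J. Liu and M. Krstić, "Stochastic Nash equilibrium seeking for games with general nonlinear payoffs," *SIAM J. Control Optim.*, vol. 49, no. 4, pp. 1659–1679, 2011.

[4] M. Tang, M. Krstić, and J. I. Poveda, "Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs," arXiv:2502.12337, 2025.

[5] M. Tang, M. Krstić, and J. I. Poveda, "Deception in oligopoly games via adaptive Nash seeking systems," arXiv:2505.24112, 2025.

[6] M. Abdelgalil, M. Krstić, and J. I. Poveda, "Non-holonomic gradient play: Leafwise Nash equilibria, stability, and deception," arXiv:2609.38051, 2026.

[7] M. Tang, M. Abdelgalil, and J. I. Poveda, "The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning," arXiv:2610.09120, 2026.

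[8] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, no. 2, 1982.

[9] B. J. Chasnov, L. J. Ratliff, and S. A. Burden, "Human adaptation to adaptive machines converges to game-theoretic equilibria," arXiv:2305.01124, 2023.

[10] V. Torczon, "On the convergence of pattern search algorithms," *SIAM J. Optim.*, vol. 7, no. 1, 1997.

[11] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[12] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[13] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, no. 1, 1974.

[14] H. Bohman, "Approximate Fourier analysis of distribution functions," *Ark. Mat.*, vol. 4, 1960.

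## APPENDIX: PROOF OF PROPOSITION 1

For large $\omega$, the deceiver's action on each interval of length $h/\omega$ is determined by earlier measurements. The closed loop therefore has a unique Carathéodory solution for as long as $u$ stays bounded. Only finitely many moves occur, and the number of switches in a unit interval is at most a constant $n_0$.

The zeroth component of the difference in (7) vanishes, so we consider $i\in[N]$. The constants below do not depend on $a$, $\omega$ or the solution.

*Step 1: Expansion.* While $u\in B$, we have $|x-u|=\mathcal O(a)$ and $|\dot u|=\mathcal O(1/a)$. Let $t\ge\bar\ell/\omega$, and suppose the gate is nonzero at $t$. By (5), $x_0=u_0$ at every sampled time. Hence

$$y(\omega t-\ell_j)=J_0(u(t))+a\,p(u(t))^\top\mu(\omega t-\ell_j)+\mathcal O\Big(a^2+\frac1{a\omega}\Big).$$

The first term cancels in $Fy$ because $\sum_j\theta_j=0$. Expanding $J_i(x)$ in (1) now gives

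$$\dot u_i=G_{m(t),i}(u,t)+\mathcal O\Big(a+\frac1{a^2\omega}\Big),\qquad t\ge\bar\ell/\omega, \tag{18}$$

where

$$G_{m,i}(v,t)=A(\omega t)+g\big((\omega+\sqrt\omega)t\big)\,Z(\omega t)$$

and

$$
\begin{aligned}
A(s)&=-2k_i\mu_i(s)\Big(\frac{J_i(v)}a+\sum_{j=1}^N\nabla_jJ_i(v)\,\mu_j(s)\Big),\\
Z(s)&=-\frac{2k_i\kappa}{1+\|F\|}\,\nabla_0J_i(v)\,\mu_i(s)\,\varphi\big(p(v)^\top F\mu(s)\big).
\end{aligned}
$$

For a shift, set $Z=0$. Equation (18) also holds when the gate is zero, since then $x_0=u_0$. The signals have zero mean and are uncorrelated, so $\mathbb EA=f_i(v)$ and $\mathbb EZ=\kappa V_{m,i}(v)$.

*Step 2: Averaging with a frozen state.* Define

$$D_\omega=\sup\Big|\int_t^{t'}\big(G_{m,i}(v,s)-f_i(v)-\kappa V_{m,i}(v)\big)\,ds\Big| .$$

The supremum is over the moves in use, $i\in[N]$, $v\in B$, and $0\le t\le t'\le\min\{t+1,T'\}$. This quantity depends on the signals, but not on the solution or on the deceiver's decisions.

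We claim that, for fixed $a$ and $T'<\infty$, $D_\omega\to0$ in probability in case (R). The integrand is bounded and Lipschitz in $v$, uniformly in $\omega$. By a finite-net argument it suffices to treat fixed $v,t,t'$. We may also approximate $g$ uniformly by trigonometric polynomials with constant term one.

The constant term contributes $A+Z-\mathbb E(A+Z)$, whose integral tends to zero by the ergodic theorem. For a harmonic of frequency $\lambda\ne0$, let $\Gamma$ be the spectral measure of $Z$, including the atom due to its mean. Then

$$\mathbb E\Big|\int_t^{t'}e^{\mathrm i\lambda(\omega+\sqrt\omega)s}Z(\omega s)\,ds\Big|^2=\int\Big|\int_t^{t'}e^{\mathrm i\left((\nu+\lambda)\omega+\lambda\sqrt\omega\right)s}\,ds\Big|^2d\Gamma(\nu).$$

For every $\nu$, including $\nu=-\lambda$, the frequency in the inner integral diverges. The expression tends to zero by dominated convergence, which proves the claim.

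In case (S), $A$ and $Z$ are uniform limits of trigonometric polynomials on $\mathbb R$. After approximation, each nonconstant term of the integrand has frequency $(\nu+\lambda)\omega+\lambda\sqrt\omega$ with $(\nu,\lambda)\neq(0,0)$. Its integral tends to zero uniformly in $t,t'$. A finite net in $v$ then gives $D_\omega\to0$ with $T'=\infty$.

*Step 3: Unfreezing.* Divide $[t,t']$ into at most $n+n_0$ intervals of length at most $1/n$, on each of which the move is constant. On each interval replace $u$ by its initial value. The integrands have Lipschitz constant $\mathcal O(1/a)$, and $|\dot u|=\mathcal O(1/a)$, so these replacements cause a total error $\mathcal O(1/(a^2n))$. The initial interval $[0,\bar\ell/\omega]$ contributes $\mathcal O(1/(a\omega))$.

By (18), each component of the difference in (7) is at most

$$\mathcal O(a)+\mathcal O\Big(\frac1{a^2\omega}+\frac1{a^2n}\Big)+(n+n_0)D_\omega .$$

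Choosing $a$ small, then $n$ large, and finally letting $\omega\to\infty$ proves the proposition. ∎
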